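# Finite systems with control sharing: a necessary and sufficient condition for discarding past local states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan (2011) showed that control stations that share their actions can discard their past local states, provided that the subsystems evolve independently given the actions and a shared state. This paper identifies all dynamics for which that conclusion holds. We allow arbitrary coupling and a hidden state, and assume finite alphabets, at least two actions per station, and control sharing with one-step delay. Past local states can be discarded for every time-varying cost if and only if a person-by-person conditional independence test is passed. In that case a dynamic program gives a globally optimal strategy. The test is decidable in time polynomial in the horizon and the size of the joint transition tables. For positive dynamics without a hidden state, we describe the systems that pass by an explicit factorization, which gives a common statistic of dimension linear in the number of subsystems. For arbitrary dynamics, we construct the coarsest recursive memory that retains the current local state and passes the test. An example with two interacting binary subsystems illustrates the results.

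## I. Introduction

### A. Motivation

Consider several subsystems, each with a control station that sees its local state, a shared state, and the previous actions of all stations. To obtain a dynamic program with a fixed state space, one must keep the private data of each station from growing with time.

Mahajan [1, Theorems 1–3] achieved this for subsystems that are coupled only through the actions and the shared state. The noises are independent, the initial local states are conditionally independent, and no local state enters the dynamics of another subsystem or of the shared state. Each station then needs only its current local state, the shared state, and one common belief per subsystem.

The conclusion of [1] observes that the argument fails for coupling through local states, and stresses the need to understand why its particular model works. We answer this question by replacing the independence assumption with one that is necessary as well as sufficient.

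### B. Literature overview

The common information approach [2] gives a dynamic program once the private data have been specified. Earlier work on reducing those data falls into three groups.

The first group gives conditions under which a station can compress its data *whatever strategies the others use*. It includes [1], transition-independent systems [3], lossless clustering of histories [4], Wu's team sufficient statistics [5], and unilaterally sufficient information [6]. Such conditions give global optimality by treating one station at a time, but they are not necessary. For instance, states that are independent over time and correlated across stations need not be remembered, although the current local state is then not unilaterally sufficient.

The second group asks only that a station lose no predictive power *when the others also compress*. We call this the person-by-person test. Versions appear in [6, Lemma 1], [7, Definition 1] and [8, Definition 2]. By [6], the test guarantees an equilibrium in compressed strategies, but an equilibrium of a team need not be optimal. Global optimality is asserted for general information structures in the arXiv version of [8]. Example 1 below meets the conditions stated there and loses optimality, so that assertion cannot be used here.

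The third group concerns static teams with arbitrary action sets. Lehrer, Rosenberg and Shmaya [9] compare information structures by asking whether one can be simulated from the other using local operations and shared randomness. Lemon and Lall give a related exact notion of sufficiency [10]. We borrow the simulation idea. In general, simulation is strictly stronger than the person-by-person test. The gap is the familiar one between local and no-signaling correlations [11], [12].

### C. Contributions of the paper

Our main finding is that control sharing closes this gap. For the finite model of Section II, we prove the following.

1. The person-by-person test is necessary and sufficient for discarding past local states under every time-varying cost (Theorem 1). It is therefore the exact condition for the belief-based structural result (Theorem 2). It is decidable in polynomial time from the joint transition tables (Proposition 2).
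2. Without a hidden state, an explicit factorization of the dynamics implies the test and yields a common statistic of linear dimension. For positive dynamics, this factorization is also necessary (Theorem 3). The factorized class strictly contains the full observation model of [1].
3. Every system has a coarsest memory among the recursive memories that retain the current local state and pass the test (Theorem 4).

Sections III and IV present these results. Section V treats discounted cost, Section VI gives an example, and Section VII concludes.

### D. Notation

Capitals denote random variables and lower case letters their values. Superscripts index stations, subscripts index time, and $X_{1:t}=(X_1,\dots,X_t)$. The superscript $-i$ omits coordinate $i$, and $-I$ omits the coordinates in a set $I$. We write $\mathbb P^g$ for probability under strategy $g$, and $A\perp B\mid C$ for conditional independence. The diagonal matrix whose diagonal is the indicator of a set $R$ is $D_R$.

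## II. Arbitrarily coupled subsystems with control sharing

*System components.* There are $n$ stations. The state consists of a shared state $Z_t$, local states $X^1_t,\dots,X^n_t$, and a hidden state $X^0_t$. Put $\mathbf X_t=(X^0_t,X^1_t,\dots,X^n_t)$, so that $\mathbf X^{-i}_t$ includes the hidden state. Station $i$ chooses $U^i_t$, and $\mathbf U_t=(U^1_t,\dots,U^n_t)$.

All alphabets are finite, and the state alphabets may vary with time. Every station has at least two actions. A station with only one action can be removed by making its local state hidden.

*System dynamics.* The initial state has an arbitrary law $P_1(z,x)$, and $(Z_t,\mathbf X_t)$ is an arbitrary controlled Markov chain. Define the *labels* $E_1=Z_1$ and $E_{t+1}=(Z_t,\mathbf U_t,Z_{t+1})$. For $e=(z,u,z')$, let

$$P_e(x,y)=\mathbb P(Z_{t+1}=z',\mathbf X_{t+1}=y\mid Z_t=z,\mathbf X_t=x,\mathbf U_t=u).\tag{1}$$

In a time-varying system, a label also carries its time index. Noisy observations are covered by taking the plant state to be hidden and the observations to be the local states.

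*Information structure.* The common data are $C_t=(Z_{1:t},\mathbf U_{1:t-1})$. A strategy $g$ consists of control laws $U^i_t=g^i_t(X^i_{1:t},C_t)$. We call it *Markov* if all its laws have the form $U^i_t=g^i_t(X^i_t,C_t)$.

*Cost and performance.* The stations cooperate to solve the following problem.

**Problem 1.** Given a horizon $T$ and real cost functions $\ell_1,\dots,\ell_T$, minimize over all strategies

$$J(g)=\mathbb E^g\Big[\sum_{t=1}^T\ell_t(Z_t,\mathbf X_t,\mathbf U_t)\Big].\tag{2}$$

Randomization cannot lower the minimum, so strategies are taken to be deterministic.

One formula is used throughout. If $c_t$ has labels $e_1,\dots,e_t$ and prefixes $c_s$, then

$$\mathbb P^g(x_{1:t},c_t)=L(x_{1:t},c_t)\prod_{s<t}\prod_{j=1}^n\mathbb 1[g^j_s(x^j_{1:s},c_s)=u^j_s],\tag{3}$$

where $L(x_{1:t},c_t)=P_1(z_1,x_1)\prod_{s<t}P_{e_{s+1}}(x_s,x_{s+1})$ does not depend on $g$. For a Markov strategy and fixed $c_t$, the indicator indexed by $(s,j)$ is a function of $x^j_s$. Since each station has at least two actions, every choice of these $0/1$ functions is realized by some Markov strategy.

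## III. Main result for the current local state

We follow the three steps of [1]: reduce the local data, summarize the common data by a belief, and simplify that belief.

### Step 1: When past local states can be discarded

**Theorem 1 (Exact condition).** *Fix the dynamics, the initial law and the horizon $T$ in the model of Section II. The following are equivalent.*

- **(a)** *For every choice of $\ell_1,\dots,\ell_T$, some Markov strategy is optimal for Problem 1.*
- **(b)** *Under every Markov strategy, for all stations $i$ and $2\le t\le T$,*
$$X^i_{1:t-1}\perp\mathbf X^{-i}_t\mid(X^i_t,C_t).\tag{4}$$
- **(c)** *Statement (b) holds with $X^i_{t-1}$ in place of $X^i_{1:t-1}$.*
- **(d)** *For every strategy, there is a finite mixture of Markov strategies that induces the same law of $(C_t,\mathbf X_t,\mathbf U_t)$ for each $t\le T$.*

We call these equivalent properties the *shedding condition*. Statement (b) is the person-by-person test.

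The main difficulty is to prove (d) from (c). Condition (c) concerns Markov strategies only, so we cannot simplify one station while the others still use their histories. Instead, all stations will simultaneously replace their old states by simulated ones.

**Lemma 1.** *Every law $\mu$ on a product of $n$ finite sets has a unique finest factorization $\mu=\bigotimes_B\mu_B$ over a partition of $\{1,\dots,n\}$. Let $\Gamma^i(\mu)=(B,\mu_B)$ denote the factor with $i\in B$, called the block of $i$. Suppose that two laws $\mu,\nu$ satisfy*

$$\mu(x^i\mid x^{-i}\in R)=\nu(x^i\mid x^{-i}\in R)$$

*for all $x^i$ and all product sets $R=\prod_{j\ne i}R^j$ that have positive probability under both laws. Then $\Gamma^i(\mu)=\Gamma^i(\nu)$.*

The proof, in Appendix A, uses unique factorization of polynomials. Control sharing supplies exactly the conditioning that the lemma needs.

**Proposition 1.** *Assume (c). Fix a Markov strategy $g$, a time $t<T$ and a value $c_{t+1}$. For each $y$ with $\mathbb P^g(\mathbf X_{t+1}=y,C_{t+1}=c_{t+1})>0$, let*

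$$Q_y=\mathbb P^g\big((X^1_t,\dots,X^n_t)\in\cdot\mid\mathbf X_{t+1}=y,\ C_{t+1}=c_{t+1}\big).\tag{5}$$

1. *The block $\Gamma^i(Q_y)$ depends on $y$ only through $y^i$.*
2. *There are a finite-valued random variable $\Omega$ and maps $\chi^i$ such that $(\chi^i(y^i,\Omega))_{i=1}^n$ has law $Q_y$ for every such $y$.*

*Proof.* Fix $i$ and $R=\prod_{j\ne i}R^j$, where $j$ ranges over stations. Modify $g$ at time $t$ and common history $c_t$: whenever $x^j_t\notin R^j$, station $j\ne i$ plays an action different from the one recorded in $c_{t+1}$. The resulting strategy $g'$ is Markov. By (3),

$$\mathbb P^{g'}(x_{1:t+1},c_{t+1})=\mathbb P^g(x_{1:t+1},c_{t+1})\prod_{j\neq i}\mathbb 1[x^j_t\in R^j].$$

Hence, whenever $Q_y(R)>0$,

$$Q_y(x^i\mid R)=\mathbb P^{g'}(X^i_t=x^i\mid\mathbf X_{t+1}=y,C_{t+1}=c_{t+1}).$$

By (c), the right side depends on $y$ only through $y^i$. Lemma 1 now gives part 1.

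For each distinct pair $(B,\mu_B)$ that occurs as a block of some $Q_y$, draw one sample from $\mu_B$. Draw these samples independently and let $\Omega$ be their collection. By part 1, station $i$ can identify its block from $y^i$. Let $\chi^i(y^i,\Omega)$ be coordinate $i$ of the sample for that block. For fixed $y$, the members of one block of $Q_y$ read the same sample, and different blocks read independent samples. The output therefore has law $Q_y$. ∎

*Proof of Theorem 1.* Clearly (b) implies (c). Also (d) implies (a), since the cost of a mixture is an average of the costs of its components.

*(c) implies (d).* Let $\mathcal G_t$ be the class of strategies whose laws are Markov up to time $t$ and depend only on $(X^i_{t:s},C_s)$ at times $s>t$. Then $\mathcal G_1$ contains all strategies and $\mathcal G_T$ consists of the Markov ones. It suffices to replace each $g\in\mathcal G_t$, $t<T$, by a mixture over $\mathcal G_{t+1}$ with the same laws.

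The law of $(\mathbf X_{1:t+1},C_{t+1})$ involves only the first $t$ control laws, which are Markov. Proposition 1 therefore gives $\Omega_c$ and $\chi^i_c$ for each value $c$ of $C_{t+1}$. Extend the maps arbitrarily to arguments of probability zero. Draw all the $\Omega_c$ in advance, independently of the system, and put

$$\hat X^i_t=\chi^i_{C_{t+1}}(X^i_{t+1},\Omega_{C_{t+1}}).$$

Keep $g$ up to time $t$, and for $s>t$ use $U^i_s=g^i_s(\hat X^i_t,X^i_{t+1:s},C_s)$. For each value of $(\Omega_c)_c$, this is a strategy in $\mathcal G_{t+1}$.

Nothing has changed up to time $t$. By Proposition 1, the triples

$$(\hat X^{1:n}_t,\mathbf X_{t+1},C_{t+1})\quad\text{and}\quad(X^{1:n}_t,\mathbf X_{t+1},C_{t+1})$$

have the same law. From time $t+1$ onward, the new and old systems evolve from these triples by the same control laws and kernels. Thus the law of $(C_s,\mathbf X_s,\mathbf U_s)$ is preserved for every $s$.

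*(a) implies (b).* Suppose that (4) fails under a Markov strategy $g$. Then there are events of positive probability

$$A=\{X^i_{1:t}=x^i_{1:t},\,C_t=c_t\}\subseteq A'=\{X^i_t=x^i_t,\,C_t=c_t\}$$

and a value $\xi$ such that

$$p:=\mathbb P^g(\mathbf X^{-i}_t=\xi\mid A)>q:=\mathbb P^g(\mathbf X^{-i}_t=\xi\mid A').$$

For $s<t$, put $d^j_s=g^j_s(\cdot,c_s)$. Call a strategy *obedient* if $U^j_s=d^j_s(X^j_s)$ almost surely for all $j$ and $s<t$. All obedient strategies induce the same law of $(\mathbf X_{1:t},C_t)$. By (3), this law agrees with $\mathbb P^g$ on $\{C_t=c_t\}$.

Fix an action $u^*$ of station $i$, and define

$$\ell_s=\kappa\,\mathbb 1[u^j\ne d^j_s(x^j)\text{ for some }j]\quad(s<t),\qquad \ell_t=\mathbb 1[u^i=u^*]\big(q-\mathbb 1[x^{-i}=\xi]\big),$$

with zero cost after time $t$. There are finitely many strategies and $|\ell_t|\le1$. So for large $\kappa$, every optimal strategy is obedient.

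Under an obedient Markov strategy, $U^i_t$ is constant on $A'$, and hence $A'$ contributes zero to the expected cost. Change station $i$'s law at time $t$ so that it plays $u^*$ on $A$ and another action on $A'\setminus A$. The cost changes by $\mathbb P^g(A)(q-p)<0$. Thus no Markov strategy is optimal. ∎

*Remark.* Theorem 1 remains true if each station shares only a fixed nonconstant function of its action, with $C_t$ redefined accordingly. The proof used (3) for two facts only. First, probabilities on $\{C_t=c_t\}$ depend only on the control laws at prefixes of $c_t$. Second, a station can exclude any set of its local states from $\{C_{t+1}=c_{t+1}\}$ by changing what it shares. Both facts persist.

Increasing the delay, by contrast, destroys the theorem.

**Example 1 (Two-step delay).** We use the correlation of Popescu and Rohrlich [11]. Take $n=T=2$, binary actions, and no shared or hidden state. Let $X^1_1,X^2_1$ be independent fair bits. If they differ, set $(X^1_2,X^2_2)=(1,1)$. Otherwise, choose this pair uniformly from the other three values. The only cost is $\ell_2=\mathbb 1[u^1\oplus u^2\ne x^1x^2]$.

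If actions are shared with two-step delay, $C_2$ is trivial. Each $X^i_1$ is independent of $\mathbf X_2$, so (4) holds. The strategy $U^i_2=X^i_1$ has zero cost. A Markov strategy errs at one or more of the four states, because the sum of $g^1_2(x^1)\oplus g^2_2(x^2)$ over these states is even and the sum of $x^1x^2$ is odd. Its cost is at least $1/6$, and the same bound holds for mixtures.

The current local states also satisfy conditions (i)–(iv) of [8, Definition 2]. Indeed, they form a Markov chain, and $(X^i_1,U^i_1)$ is independent of $(\mathbf X_2,\mathbf U_2)$ under compressed strategies.

Although the shedding condition quantifies over all Markov strategies, it can be checked efficiently.

**Proposition 2.** *For rational data, the shedding condition is decidable in time polynomial in $T$ and the total bit length of the explicit tables $P_1$ and $P_e$.*

Appendix B gives the algorithm.

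### Step 2: Sufficient statistic for the common data

For a Markov strategy, let $\Pi_t$ be the conditional law of $\mathbf X_t$ given $C_t$, written as a row vector. A *prescription* $d=(d^1,\dots,d^n)$ consists of maps from local states to actions. Write $d(x)=(d^i(x^i))_{i=1}^n$.

For a belief $\pi$ and a label $e=(z,u,z')$, let $p(e\mid\pi,d)$ be the total mass of the vector $\pi D_{\{x:d(x)=u\}}P_e$. When this mass is positive, let $F(\pi,d,e)$ be the normalized vector. Bayes' rule gives $\Pi_{t+1}=F(\Pi_t,d_t,E_{t+1})$, where $d^i_t=g^i_t(\cdot,C_t)$.

**Theorem 2 (Structure and dynamic program).** *Problem 1 has, for every choice of costs, an optimal strategy of the form*

$$U^i_t=\hat g^i_t(X^i_t,Z_t,\Pi_t)\tag{6}$$

*if and only if the shedding condition holds. In that case, set $V_{T+1}=0$ and*

$$V_t(z,\pi)=\min_d\Big\{\sum_x\pi(x)\ell_t(z,x,d(x))+\sum_{e=(z,u,z')}p(e\mid\pi,d)\,V_{t+1}\big(z',F(\pi,d,e)\big)\Big\},\tag{7}$$

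*omitting terms of zero mass. Applying a minimizing prescription at $(Z_t,\Pi_t)$ is optimal among all strategies.*

*Proof.* Strategies of the form (6) are Markov, so necessity follows from Theorem 1. Conversely, under the shedding condition it suffices to optimize over Markov strategies.

By the reduction of [2], a Markov strategy is a policy for a coordinator that chooses $d_t$ from the common data. The coordinator faces a finite partially observed Markov decision process with state $(Z_t,\mathbf X_t)$, action $d_t$ and observation $E_{t+1}$. Its belief-state dynamic program is (7), and the minimizers form an optimal policy [2, Theorems 2 and 3]. ∎

### Step 3: Explicit form of the dynamics and a smaller statistic

In this step there is no hidden state. Call a label, or a pair of consecutive labels, *possible* if it occurs with positive probability under some strategy. Call the dynamics *positive* if each vector $P_1(z,\cdot)$ and each matrix $P_e$ is either zero or entrywise positive.

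**Definition 1.** The dynamics have *matched product form* if there are nonnegative functions and sets $I_f\subseteq\{1,\dots,n\}$ such that, for all possible initial labels $z$ and transition labels $f$,

$$P_1(z,x)=\rho_z(x)\prod_{i=1}^n\theta^i_z(x^i),\qquad P_f(x,y)=\lambda_f(x)\,\rho_f(y)\prod_{i\in I_f}K^i_f(x^i,y^i),\tag{8}$$

and, for every possible pair $(e,f)$,

$$\rho_e(x)\,\lambda_f(x)=m_{ef}(x^{-I_f})\prod_{i\in I_f}m^i_{ef}(x^i).\tag{9}$$

The factors $\rho$ and $\lambda$ may couple all subsystems. Condition (9) requires the coupling created by one transition to cancel at the next, on the coordinates in $I_f$. The remaining coordinates may be arbitrarily correlated with one another.

Define probability vectors $\Theta^i_1\propto\theta^i_{Z_1}$. When $(E_t,E_{t+1})=(e,f)$, let

$$\Theta^i_{t+1}(y^i)\propto\sum_{x^i:\ d^i_t(x^i)=U^i_t}\Theta^i_t(x^i)\,m^i_{ef}(x^i)\,K^i_f(x^i,y^i)\qquad(i\in I_f),\tag{10}$$

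and let $\Theta^i_{t+1}$ be uniform for $i\notin I_f$. Write $\boldsymbol\Theta_t=(\Theta^1_t,\dots,\Theta^n_t)$.

**Theorem 3 (Explicit characterization).** *Suppose that there is no hidden state.*

1. *Matched product form implies the shedding condition. Under every Markov strategy,*
$$\Pi_t(x)\propto\rho_{E_t}(x)\prod_{i=1}^n\Theta^i_t(x^i).\tag{11}$$
*Consequently, (7) can be run on the state $(E_t,\boldsymbol\Theta_t)$ with update (10). It gives an optimal strategy of the form $U^i_t=\tilde g^i_t(X^i_t,E_t,\boldsymbol\Theta_t)$.*
2. *For positive dynamics, the shedding condition implies matched product form. More precisely, (8) holds with positive factors and with every $K^i_f$ of rank at least two, and every such choice of factors satisfies (9).*

The proof is in Appendix C.

The full observation model of [1] is the case in which $\rho$ and $\lambda$ are constant in the local states and every $I_f=\{1,\dots,n\}$. Then $\Theta^i_t$ is the common belief on $X^i_t$, and only the component $Z_t$ of $E_t$ is needed. This recovers Theorems 1 and 2 of [1].

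Part 2 also gives a converse to those theorems within a natural subclass.

**Corollary 1.** *Consider a positive, time-homogeneous system with no hidden or shared state, and let $T\ge3$. Write $P_u$ for the transition matrix under action $u$. Assume that for each $u$ and $i$, the matrix $(x^i,y^i)\mapsto P_u(x,y)$ has rank at least two for some $(x^{-i},y^{-i})$. Then the shedding condition holds if and only if the initial local states are independent and every $P_u$ is a product of local transition matrices.*

This is also proved in Appendix C. Section VI shows that the corollary fails when a shared state is allowed.

## IV. Main result for general local memories

When the shedding condition fails, the stations must retain more than their current local states for some costs.

**Definition 2.** A *memory* is a family of finite-valued variables $S^i_t=(X^i_t,M^i_t)$, where $M^i_1$ is constant and $M^i_{t+1}=\phi^i_t(S^i_t,X^i_{t+1},C_{t+1})$. The maps $\phi^i_t$ do not depend on the strategy. Put $S^0_t=X^0_t$. An *$S$-strategy* has laws $U^i_t=g^i_t(S^i_t,C_t)$. The memory is *lossless* if some $S$-strategy is optimal for every choice of costs $\ell_t(C_t,\mathbf S_t,\mathbf U_t)$.

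These costs include those of Problem 1. The process with shared state $C_t$, local states $S^i_t$ and hidden state $X^0_t$ is again a system of the kind in Section II, and its stations have the same information as before. By Theorem 1, a memory is lossless if and only if

$$X^i_{1:t}\perp\mathbf S^{-i}_t\mid(S^i_t,C_t)\quad\text{for all }i,t\text{ and all }S\text{-strategies}.\tag{12}$$

In particular, under control sharing, every memory that satisfies [7, Definition 1] preserves the globally optimal cost.

We now construct the coarsest solution of (12). The construction adapts the belief hierarchies of Mertens and Zamir [13], with the past control laws treated as indeterminates.

Set $S^{*i}_1=X^i_1$. Suppose that $S^*_s$ is defined for $s<t$, and fix $c_t$. For each station $j$ and time $s<t$, introduce a vector $w^j_s$ of indeterminates indexed by the values of $S^{*j}_s$. Give the trajectory $x_{1:t}$ the weight

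$$L(x_{1:t},c_t)\prod_{s<t}\prod_{j=1}^nw^j_s(s^{*j}_s).$$

For a local history $h=x^i_{1:t}$, let $W_h$ be the total weight of the trajectories containing $h$. Call $h$ *feasible* if $W_h$ is a nonzero polynomial. By (3), this means that $(h,c_t)$ has positive probability under some strategy.

1. Partition each station's feasible histories according to their final local state.
2. For station $i$, let $\xi$ specify a value of $x^0_t$ and one current cell for each other station. Let $W_{h,\xi}$ be the part of $W_h$ consistent with $\xi$. Keep two histories $h,\tilde h$ of a cell together exactly when
$$W_{h,\xi}/W_h=W_{\tilde h,\xi}/W_{\tilde h}\quad\text{for all }\xi,\tag{13}$$
as rational functions.
3. Repeat the preceding step, for all stations, until no cell splits. Let $M^{*i}_t$ be the final cell of $X^i_{1:t}$.

The procedure stops because there are finitely many histories. It uses neither the costs nor the horizon.

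**Theorem 4 (Coarsest lossless memory).** *For every system of Section II, $S^*$ is a lossless memory. If $S$ is any lossless memory, then $S^{*i}_t$ is a function of $(S^i_t,C_t)$ on feasible histories.*

The proof is in Appendix D. Thus, for arbitrary dynamics, Theorem 2 applied to $(C_t,\mathbf S^*_t)$ solves Problem 1. The memory $S^*$ reduces to the current local state exactly when the shedding condition holds.

## V. Extension to infinite horizon

Let the alphabets, dynamics and cost $\ell$ be time-invariant, and let $N$ be the number of values of $\mathbf X_t$. For $\beta\in(0,1)$, define

$$J_\beta(g)=\mathbb E^g\Big[\sum_{t\ge1}\beta^{t-1}\ell(Z_t,\mathbf X_t,\mathbf U_t)\Big].$$

**Theorem 5.** *If a time-homogeneous system satisfies the shedding condition for the horizon $|\mathcal Z|N^2+1$, where $\mathcal Z$ is the shared state alphabet, then it does so for every horizon. In that case, $J_\beta$ is minimized over all strategies by a time-invariant law of the form (6). This law is given by the minimizers for the unique bounded solution of*

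$$V(z,\pi)=\min_d\Big\{\sum_x\pi(x)\ell(z,x,d(x))+\beta\sum_{e=(z,u,z')}p(e\mid\pi,d)\,V\big(z',F(\pi,d,e)\big)\Big\}.\tag{14}$$

*If, in addition, the dynamics are positive and there is no hidden state, $(Z_t,\Pi_t)$ may be replaced by $(E_t,\boldsymbol\Theta_t)$, which has a time-invariant update.*

*Proof.* The first claim is proved in Appendix B. Given any $g$ and $T$, apply Theorem 1 to the first $T$ discounted costs. This gives a Markov strategy $g'$ with

$$J_\beta(g')\le J_\beta(g)+2\beta^T\|\ell\|_\infty/(1-\beta).$$

Hence the infimum over Markov strategies equals the infimum over all strategies.

The right side of (14) is the coordinator's Bellman operator. It is a $\beta$-contraction on bounded functions, and the set of prescriptions is finite. Its fixed point is therefore the coordinator's optimal cost, and a minimizing selector is optimal. The last claim follows from Theorem 3, applied with labels that carry no time index. ∎

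## VI. An example: Two interacting binary subsystems

### A. The model

Let $X^1_t,X^2_t,Z_t\in\{-1,1\}$, with no hidden state. Fix $r\in(0,1)$. Each joint action $u$ determines parameters $b_1,b_2\in(0,1)$ and $a\in[0,1)$. Put $b=b_1b_2$.

Initially $Z_1=1$, and $\mathbf X_1$ has law $(1+rx^1x^2)/4$. Given $\mathbf X_t=x$ and $\mathbf U_t=u$, the next local states $y$ and the next shared state $z'$ are independent, with laws

$$\frac{(1+ry^1y^2)(1+b_1x^1y^1)(1+b_2x^2y^2)}{4(1+rb\,x^1x^2)}\qquad\text{and}\qquad\frac{(1+az'x^1)(1+az'x^2)}{2(1+a^2x^1x^2)}.$$

Each subsystem tends both to keep its state and to agree with the other. The shared state is a noisy vote on the previous local states. The law of each new local state depends on both old ones, so the system lies outside the model of [1].

### B. Structure of optimal strategies

**Proposition 3.** *For $T\ge2$, this system satisfies the shedding condition if and only if, for every joint action,*

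$$a^2=\frac{r(1-b)}{1-r^2b}.\tag{15}$$

*In that case, for every cost there is an optimal strategy $U^i_t=\tilde g^i_t(X^i_t,Z_t,q^1_t,q^2_t)$, where $q^i_1=0$ and*

$$q^i_{t+1}=\begin{cases}b_i\,\dfrac{q^i_t+aZ_{t+1}}{1+aZ_{t+1}q^i_t},&\text{if }d^i_t\text{ is constant},\\[2mm] b_iX^i_t,&\text{otherwise}.\end{cases}$$

*Here $a$ and $b_i$ are evaluated at $\mathbf U_t$. In the second case, the shared action reveals $X^i_t$.*

*Proof.* The dynamics are positive. They satisfy (8) with

$$\rho(y)=1+ry^1y^2,\qquad K^i(x^i,y^i)=(1+az'x^i)(1+b_ix^iy^i),$$

$$\lambda(x)=\big[8(1+rb\,x^1x^2)(1+a^2x^1x^2)\big]^{-1}.$$

Both matrices $K^i$ have rank two. By Theorem 3, the shedding condition holds exactly when $\rho\lambda$ is a function of $x^1$ times a function of $x^2$. A positive function of $x^1x^2$ has this form only if it is constant. Constancy means $r=(rb+a^2)/(1+rba^2)$, which is (15).

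Substituting $\Theta^i_t(x^i)=(1+q^i_tx^i)/2$ into (10) gives the stated update. Since $\rho$ does not depend on the label, $\Pi_t$ is determined by $(q^1_t,q^2_t)$. ∎

For instance, $r=a=1/2$, $b_1=2/3$ and $b_2=6/7$ satisfy (15). With these parameters, two real numbers and $Z_t$ summarize the common data, as in the independent model, although the common belief is not a product in general. If $a$ alone is raised or lowered, past local states become strictly useful for some cost.

## VII. Discussion and conclusion

Control sharing lets a station announce whether its state lies in any chosen set. The person-by-person test must therefore survive conditioning on every product event. By Lemma 1, this forces the discarded states to split into independent blocks that their members can identify and simulate. Conditional independence of the subsystems, as in [1], is a special case in which each block has one member.

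The necessity statements concern the family of all time-varying costs. A particular cost may still have an optimal Markov strategy when the test fails. Likewise, minimality in Theorem 4 refers to Definition 2, where the current local state is retained and costs may depend on the memory. We do not bound the size of $S^*_t$ uniformly in time. Finally, the joint tables in Proposition 2 can be exponentially large in $n$, and we have not treated continuous alphabets or average cost.

## Appendix A. Proof of Lemma 1

We first record an interpolation fact.

**Lemma 2.** *Let $H(w^1,\dots,w^k)$ be a polynomial that is a quadratic form in each vector $w^j$ separately. If $H$ vanishes whenever every $w^j$ is the indicator of a set with one or two elements, then $H=0$.*

*Proof.* For $k=1$, singletons show that the diagonal coefficients vanish, and pairs then show that the other coefficients vanish. For general $k$, apply this to one vector at a time. ∎

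Associate with a law $\mu$ the polynomial

$$G_\mu(w)=\sum_x\mu(x)\prod_{j=1}^nw^j(x^j).$$

It is homogeneous of degree one in each $w^j$, and it equals one when all variables equal one.

Suppose that $G_\mu=H_1H_2$. Factors of a homogeneous polynomial are homogeneous, so each vector $w^j$ occurs in exactly one factor. Scale both factors to equal one at the all-ones point. Setting the variables of $H_2$ to one shows that $H_1=G_{\mu_B}$, where $B$ indexes the vectors in $H_1$ and $\mu_B$ is the corresponding marginal. The same holds for $H_2$.

Thus normalized polynomial factorizations are exactly factorizations of $\mu$ into independent groups. Unique factorization in $\mathbb R[w]$ gives the unique finest one, and its blocks correspond to the irreducible factors.

Now let $G^\circ_\mu$ and $G^\circ_\nu$ be obtained by setting all entries of $w^i$ to one. The hypothesis gives

$$G_\mu G^\circ_\nu=G_\nu G^\circ_\mu$$

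whenever $w^j$ is an indicator for every $j\ne i$. This includes product sets of probability zero under either law, for which both sides vanish. For fixed $w^i$, both sides are quadratic forms in each other $w^j$. By Lemma 2, the equality is a polynomial identity.

Let $(B,\mu_B)=\Gamma^i(\mu)$. The irreducible polynomial $G_{\mu_B}$ divides $G_\nu G^\circ_\mu$. It cannot divide $G^\circ_\mu$, which is nonzero and does not involve $w^i$. So it divides $G_\nu$, and it is the normalized irreducible factor of $G_\nu$ that involves $w^i$. Hence $\Gamma^i(\nu)=(B,\mu_B)$. ∎

## Appendix B. Proof of Proposition 2 and of the horizon bound

We use the span method for probabilistic automata [14], applied to outer products of beliefs.

For a Markov strategy and a common history, let $\alpha_t(x)=\mathbb P^g(\mathbf X_t=x,C_t=c_t)$. By (3),

$$\alpha_{t+1}=\alpha_tD_RP_e,$$

where $e$ is the next label and $R=\{x:x^j\in R^j,\ j=1,\dots,n\}$ is the set of states that produce the recorded actions. Every choice of the sets $R^j$ can occur.

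Let $\mathcal A_t(z)$ be the span of the matrices $\alpha_t^\top\alpha_t$ over all Markov strategies and all histories with $z_t=z$. Then

$$\mathcal A_{t+1}(z')=\operatorname{span}\{P_e^\top D_R\Sigma D_RP_e:\ e=(z,u,z'),\ \Sigma\in\mathcal A_t(z),\ R\}.\tag{16}$$

For a station $i$ and a local state $v$, put

$$H=P_e^\top D_{\{x:x^i=v\}}D_R\,\Sigma\,D_RP_e.$$

When $\Sigma=\alpha_t^\top\alpha_t$,

$$H(y,\tilde y)=\mathbb P^g(X^i_t=v,\mathbf X_{t+1}=y,c_{t+1})\;\mathbb P^g(\mathbf X_{t+1}=\tilde y,c_{t+1}).$$

So condition (c) at time $t+1$ is equivalent to

$$H(y,\tilde y)=H(\tilde y,y)\quad\text{whenever }y^i=\tilde y^i,\tag{17}$$

for all $i,v,R$, all $e=(z,u,z')$ and all $\Sigma\in\mathcal A_t(z)$. By linearity, it suffices to take $\Sigma$ from a basis.

The expressions in (16) and (17) are quadratic forms in each indicator $\mathbb 1_{R^j}$. By Lemma 2, it suffices to use sets with $|R^j|\in\{1,2\}$. For (16), this follows by applying the lemma to each linear functional that annihilates the smaller spanning set. If $N$ bounds the number of joint states, there are at most $N^2$ such sets $R$, and $\dim\mathcal A_t(z)\le N^2$.

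Starting from $\alpha_1=P_1(z,\cdot)$, select a basis from the generators in (16) by Gaussian elimination, and check (17) at each time. Each selected matrix has the form $\alpha_t^\top\alpha_t$. If $k$ is a common denominator of the input probabilities, the entries of $k^t\alpha_t$ are integers between $0$ and $k^t$. Both the number of operations and the bit lengths are therefore polynomial. This proves Proposition 2.

For a time-homogeneous system, put $\mathcal B_t=\bigoplus_z\sum_{s\le t}\mathcal A_s(z)$. By (16), $\mathcal B_{t+1}$ is the sum of $\mathcal B_1$ and the images of $\mathcal B_t$ under a fixed family of linear maps. Hence the increasing sequence $\mathcal B_t$ is constant once two consecutive terms agree.

Its dimensions lie between $1$ and $|\mathcal Z|N^2$, so it is constant from $t=|\mathcal Z|N^2$ onward. The equations (17) are linear and time-invariant. If they hold up to that time, they hold at all times. This proves the first claim of Theorem 5. ∎

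## Appendix C. Proofs of Theorem 3 and Corollary 1

*Part 1.* Equation (11) holds at time 1. Suppose that it holds at time $t$. Consider a history $c_{t+1}$ of positive probability that ends with labels $(e,f)$, and let $R^j=\{x^j:d^j_t(x^j)=u^j_t\}$. By (8) and (9),

$$\mathbb P^g(\mathbf X_t=x,\mathbf X_{t+1}=y\mid c_{t+1})\propto\rho_f(y)\,\tilde m(x^{-I_f})\prod_{i\in I_f}k^i(x^i,y^i),\tag{18}$$

where

$$k^i(x^i,y^i)=\mathbb 1_{R^i}(x^i)\,\Theta^i_t(x^i)\,m^i_{ef}(x^i)\,K^i_f(x^i,y^i),\qquad\tilde m=m_{ef}\prod_{j\notin I_f}\mathbb 1_{R^j}\Theta^j_t.$$

No $k^i$ is identically zero, so (10) is well defined. Summing (18) over $x$ gives (11) at time $t+1$.

Given $y$, the law of $X^i_t$ is proportional to $k^i(\cdot,y^i)$ if $i\in I_f$, and to a marginal of $\tilde m$ otherwise. In both cases it depends on $y$ only through $y^i$. This is condition (c).

Finally, $(E_t,\boldsymbol\Theta_t)$ determines $(Z_t,\Pi_t)$ and is updated by (10). The remaining claims follow from Theorem 2.

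*Part 2.* Take a history $c_{t+1}$ that has positive probability under some strategy, and let $f$ be its last label. Use the open-loop strategy that plays its recorded actions. By (3) and positivity, the vectors $\alpha_t$ and $\alpha_{t+1}$ of Appendix B are positive. Thus

$$Q_y(x)=\alpha_t(x)P_f(x,y)/\alpha_{t+1}(y)$$

is defined and positive for all $x,y$. By Proposition 1, we may write $\Gamma^i(y^i)$ for the block of $i$.

We claim that *if $\Gamma^i$ is not constant, then $i$ is alone in its block for every $y$.* Suppose that for some $y$ the block of $i$ contains $j\ne i$. Changing only $y^i$ leaves $\Gamma^j(y^j)$ unchanged. That block contains $i$, so it is still the block of $i$. Hence $\Gamma^i$ is constant, which proves the claim.

Let $I$ be the set of stations whose block is not constant. By the claim,

$$Q_y(x)=\mu(x^{-I})\prod_{i\in I}K^i(x^i,y^i).$$

The columns of each $K^i$ are positive probability vectors that are not all equal, so its rank is at least two. This gives (8) with $I_f=I$, $\lambda_f=\mu/\alpha_t$ and $\rho_f=\alpha_{t+1}$. For initial labels, take $\rho_z=P_1(z,\cdot)$ and $\theta^i_z=1$.

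Now fix any positive factors in (8) with the stated ranks. Along each open-loop history as above, we prove (9), together with (11) for positive vectors $\Theta^j_t$, by induction. Equation (11) holds initially. If it holds at time $t$, and the labels at times $t$ and $t+1$ are $e$ and $f$, then as a function of $x$,

$$Q_y(x)\propto\rho_e(x)\lambda_f(x)\prod_j\Theta^j_t(x^j)\prod_{i\in I_f}K^i_f(x^i,y^i).$$

For $i\in I_f$, two columns of $K^i_f$ are not proportional, so $Q_y(x^i\mid x^{-i})$ varies with $y^i$. This conditional law is determined by the block of $i$. Hence $\Gamma^i$ is not constant, and $i$ is alone in its block.

It follows that $Q_y$ is a function of $x^{-I_f}$ times functions of the individual $x^i$, $i\in I_f$. Dividing by the positive factors $\Theta^j_t$ and $K^i_f$ gives (9). Then (18) gives (11) at time $t+1$, again with positive vectors. Every possible pair lies on such a history, so the proof is complete. ∎

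*Proof of Corollary 1.* Sufficiency follows from part 1. For necessity, use part 2. The rank assumption forces $I_u=\{1,\dots,n\}$. Since $T\ge3$, the pair $(u,u)$ is possible, and (8) and (9) give

$$P_u(x,y)=\frac{\rho_u(y)}{\rho_u(x)}\prod_i\tilde K^i(x^i,y^i)$$

for positive matrices $\tilde K^i$. In other words, $P_u$ is a Doob transform of a product matrix.

The rows of $P_u$ sum to one, so $\rho_u$ is a positive eigenvector of $\bigotimes_i\tilde K^i$. By the Perron–Frobenius theorem, it is proportional to the tensor product of the positive eigenvectors of the $\tilde K^i$. Hence $\rho_u$, $\lambda_u$ and $P_u$ are products over stations.

The row sums of the factors of $P_u$ multiply to one identically. Each is therefore constant, and the factors can be normalized to be stochastic. Finally, (9) for the initial label shows that $P_1$ is a product. ∎

## Appendix D. Proof of Theorem 4

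All statements refer to feasible histories, and maps are extended arbitrarily elsewhere. Let $S^{[t]}$ equal $S^*$ up to time $t$, and equal $(S^{*i}_t,X^i_{t+1:s})$ at station $i$ and time $s>t$. We prove by induction on $t$ that:

1. for every lossless memory $S$ and every $s\le t$, $S^{*i}_s$ is a function of $(S^i_s,C_s)$;
2. $S^{[t]}$ is a lossless memory.

Both hold at $t=1$, because $S^{[1]}$ is the full local history. Assume them at $t-1$, and fix $c_t$ and a lossless memory $S$.

We show that the refinement never separates two histories with the same value of $S^i_t$. This holds for the initial partitions, since $S^i_t$ contains $X^i_t$. Suppose that it holds for all stations at some stage. Then $\xi$ is a function of $\mathbf S^{-i}_t$.

By (3), any $0/1$ assignment to the vectors $w^j_s$ turns the weights into probabilities under control laws based on $(S^{*j}_s,C_s)$, $s<t$. By the induction hypothesis, these are the laws of an $S$-strategy. If $h$ and $\tilde h$ have the same value of $S^i_t$, then (12) gives

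$$W_{h,\xi}W_{\tilde h}=W_{\tilde h,\xi}W_h\tag{19}$$

at this assignment. When either history has probability zero, both sides vanish.

Both sides of (19) are quadratic forms in each $w^j_s$. By Lemma 2, (19) is a polynomial identity. So (13) holds, and the two histories are not separated. This proves statement 1 at time $t$.

Apply statement 1 to $S=S^{[t-1]}$. It shows that $S^{*i}_t$ is a function of $(S^{*i}_{t-1},X^i_t,C_t)$, so $S^{[t]}$ is a memory. It remains to check condition (c) of Theorem 1 for the system augmented by this memory.

- Before time $t$, the condition is inherited from $S^{[t-1]}$.
- At time $t$, (19) holds within every final cell. Evaluating it at the indicators of any $S^{[t]}$-strategy gives (12) at time $t$, which implies (c).
- After time $t$, the condition is trivial, because each station's memory contains its previous memory.

By Theorem 1, $S^{[t]}$ is lossless. Taking $t=T$ completes the proof. ∎
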